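# One Optional Label: The Cost of Testing LLM Judges on Unordered Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotation projects often decide how many labels to buy for an item after seeing the first few. The AltRA-Test of Omar et al. (2026) reads each item's labels as an unordered set and decides whether an LLM can replace one of $k$ annotators. We ask how well any test can do with this input. In our model, each item receives between $k$ and $M$ conditionally independent labels, under an unknown stopping rule that is common to all items and sees only the labels. We first bound the bias of resampled annotations sharply for metric disagreement, and show that it can reverse the AltRA-Test's decision in either direction. Our main result is a lower bound for all tests. Fix $M>k\ge3$, let the number $L$ of nominal classes be large, and let $g\le1/\log L$. Certifying a judge that clears the margin by $g$ then takes $L^{M-1}/g^2$ items in the worst case, up to logarithmic factors. One optional fourth label thus raises the cost from $O(1/g^2)$ to about $L^3/g^2$. A test that fits the stopping rule and resamples the order of the labels attains this rate. The dependence on $L$ disappears if the first $k$ labels are marked, or if the rule is known or known to treat all classes alike.

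## 1 Introduction

Before an LLM takes over an annotation task, it should be compared with the humans it replaces. The AltRA-Test (Omar et al., 2026) makes this comparison with little metadata. It draws $k$ human labels from each item, substitutes the LLM's label for one of them, and tests whether inter-annotator agreement (IAA) falls by less than a margin. Items may have different numbers of labels, and annotator identities are not used. Its authors prove consistency and asymptotic validity, and find that about 100 items are often enough.

The number of labels often varies because of the labels themselves. Requesting another label when the first ones disagree is a standard way to spend an annotation budget (Sheng et al., 2008). The first $k$ labels are then still a fair panel, but a random subset of the final labels is not. Once the order is discarded, the fair panel cannot be read from the data.

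In this work, we determine what that loss costs. First, we find the extreme factors by which stopping can distort the resampled disagreement (Theorem 1). Take a binary task with 10% human errors and three to five labels per item. Under one simple rule, a judge with 9% errors fails the AltRA-Test. Under another, a judge with 20% errors passes. Both outcomes have probability tending to one.

Second, we show that no test can repair this cheaply for all rules. With $L$ nominal classes and at most $M$ labels per item, the worst-case number of items is $L^{M-1}/g^2$ up to logarithms, for large $L$ and gaps $g\le1/\log L$ (Theorems 2 and 3). This is the order of the cost of learning the whole stopping rule, although the decision depends on one number. Third, if the rule may depend on the item, the correct decision is not identified, even at the default margin (Proposition 4).

## 2 Related Work

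**Testing whether LLMs can replace annotators.** The Alt-Test (Calderon et al., 2025) and the equivalence test of He et al. (2025) need annotators who are tracked across items. Omar et al. (2026) remove this requirement. They define their population target through random subsets of the collected labels, so their theorem remains true under adaptive collection, but the target then changes with the collection rule. Pandita et al. (2026) study a different problem, the variance caused by reusing annotators. Our lower bound holds even if no annotator labels two items.

**Inference after optional stopping.** It is classical that stopping biases averages (Chow and Robbins, 1965), and retesting only discordant cases causes a related bias in diagnostics (Hadgu, 1996). For a known rule, Girshick et al. (1946) obtain unbiased estimates from final counts by counting paths. Our test applies their idea to a fitted rule. The closest recent work is Adusumilli et al. (2026), who show that likelihood-based empirical Bayes remains valid across adaptive experiments without knowledge of the sampling algorithm. We use the same factorization of the likelihood, but fit the factor that belongs to the rule. We know of no earlier lower bound for the testing problem studied here.

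**Proof techniques.** Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), as do the bounds for estimating $L_1$ distance (Valiant and Valiant, 2011; Jiao et al., 2018). The new step is Lemma 5, which shows that unknown stopping makes agreement a nonsmooth function of the data distribution. Our upper bound uses a standard likelihood bracketing argument (Wong and Shen, 1995).

## 3 Method

**Setup and notations.** There are $L$ classes and a symmetric disagreement function $\delta$ with values in $[0,1]$ and $\delta(a,a)=0$. The *nominal* case is $\delta(a,b)=\mathbf 1\{a\ne b\}$. An item is a pair $(p,F)$, where $p$ is a distribution over classes and $F$ is the judge's label. Items are drawn independently from a population. Given the item, the human labels $Y_1,Y_2,\dots$ are independent draws from $p$.

We apply the definitions of Omar et al. to a panel of $k\ge3$ independent annotators:
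$$
D_{o,h}=\mathbb E\,\delta(Y_1,Y_2),\qquad D_{FH}=\mathbb E\,\delta(F,Y_1),\qquad D_{o,m}=D_{o,h}+\tfrac2k(D_{FH}-D_{o,h}).
$$
Let $P_h$ and $P_F$ be the laws of $Y_1$ and $F$. The chance disagreement $D_{e,h}$ is the expected $\delta$ between two independent draws from $P_h$. Define $D_{e,m}$ likewise from $(1-\frac1k)P_h+\frac1kP_F$. The agreements, the substitution gap, and the adjusted gap are
$$
R_h=1-\frac{D_{o,h}}{D_{e,h}},\quad R_m=1-\frac{D_{o,m}}{D_{e,m}},\quad \Delta=R_m-R_h,\quad \Delta_{\rm adj}=\Delta+\frac\kappa k(1-R_h).
$$
Here $\kappa$ is their $ck_c$, with default value $0.3$. We assume $0\le\kappa\le2$ throughout. Replacement is justified when $\Delta_{\rm adj}>0$. If $P_F=P_h$, then
$$
\Delta_{\rm adj}=\frac{2}{kD_{e,h}}\Big[(1+\tfrac\kappa2)D_{o,h}-D_{FH}\Big].\tag{1}
$$

**Stopping rules.** Fix $M>k$. After each of the labels $k,\dots,M-1$, a *rule* decides whether to request another. It may use the item's human labels so far and fresh randomness. Unless stated otherwise, one rule serves all items. Let $T\in\{k,\dots,M\}$ be the number of labels collected and $X$ their vector of class counts. A test sees $N$ independent *records* $(X,F)$.

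Let $K(x)$ be the sum, over the label sequences with counts $x$, of the probability that the rule stops exactly at the end of that sequence. With $p^x=\prod_a p_a^{x_a}$,
$$
\Pr(X=x,F=f)=K(x)\,\mu(x,f),\qquad \mu(x,f)=\mathbb E\big[p^x\mathbf 1\{F=f\}\big].\tag{2}
$$

**The limit of the AltRA-Test.** A tilde marks a population quantity computed from $k$ labels drawn without replacement from $X$. By Theorem 1 of Omar et al., the AltRA-Test's pass probability tends to one if $\tilde\Delta_{\rm adj}>0$ and to zero if $\tilde\Delta_{\rm adj}<0$. This assumes positive chance disagreement, a nonconstant item-level influence function, and a growing number of bootstrap iterations. If $T$ is fixed in advance, then $\tilde\Delta_{\rm adj}=\Delta_{\rm adj}$.

### 3.1 A Test That Resamples the Order

Define $G(x)$ like $K(x)$, using the probability that the rule reaches the end of the sequence and continues. Write $\mathbf 1_a$ for the unit vector of class $a$ and $|x|=\sum_ax_a$. Then $K,G\ge0$, and
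$$
G(0)=1,\qquad K(x)+G(x)=\sum_{a:\,x_a>0}G(x-\mathbf 1_a)\quad(1\le|x|\le M),\tag{3}
$$
with $K(x)=0$ for $|x|<k$ and $G(x)=0$ for $|x|=M$.

Conversely, every such pair comes from the *count-based* rule that stops at $x$ with probability $K(x)/(K(x)+G(x))$, where $0/0=1$. By (2), every rule therefore has the same record law as a count-based rule. The constraints are linear, so the fit in Algorithm 1 is a convex program.

> **Algorithm 1.** Input: $N$ records and a target gap $g$.
>
> 1. Split the records into two halves.
> 2. On the first half, maximize $\sum_i\log K(X_i)$ under the constraints above, obtaining $(\hat K,\hat G)$.
> 3. For each record in the second half, start from $x=X$. Until $k$ labels remain, remove one label, choosing its class $a$ with probability proportional to $\hat G(x-\mathbf 1_a)$. If $\hat K(X)=0$, keep a uniformly random $k$-subset instead.
> 4. From these panels and their judge labels, estimate $D_{o,h},D_{o,m}$ by averages over items, and $D_{e,h},D_{e,m}$ by averages over pairs of distinct items.
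> 5. Pass the judge if the resulting estimate of $\Delta_{\rm adj}$ exceeds $g/2$.

## 4 Results

The proofs are in Appendix A.

### 4.1 The Bias of Resampled Annotations

We use two rules as examples. *Top-up* stops if the first $k$ labels agree and otherwise collects $M$. *First dissent* continues, up to $M$, as long as all labels agree.

In the *binary noise model*, the true class is uniform on two values and $\delta$ is nominal. Humans err with probability $q_h>0$ and the judge with probability $q_f$, all independently. This is the simulation model of Omar et al. with a uniform binary prior.

**Theorem 1 (Sharp distortion).** *Let $\delta$ be a metric and $\Lambda=1+\sum_{t=k+1}^M1/t$. For every population and rule,*
$$
\frac kM\,D_{o,h}\le\tilde D_{o,h}\le\Lambda\,D_{o,h}.
$$
*In the binary noise model with $q_h\to0$, the ratio $\tilde D_{o,h}/D_{o,h}$ tends to $\rho=k/M$ under top-up and to $\rho=\Lambda$ under first dissent. Moreover, $\tilde\Delta_{\rm adj}>0$ exactly when $q_f$ is below a cutoff $(1+\kappa)\rho q_h+O(q_h^2)$. The cutoff for $\Delta_{\rm adj}>0$ has the same form with $\rho=1$.*

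**The decision can be wrong in either direction.** Table 1 gives population values. At low noise, a single optional label already makes a human-level judge fail under top-up, since $1.3\cdot\frac34<1$.

| Rule | $\tilde D_{o,h}$ | Mean share of wrong labels | Reported human IAA | Cutoff for $q_f$ |
|---|---|---|---|---|
| Fixed size | 0.1800 | 0.1000 | 0.64 | 0.134 |
| Top-up | 0.1226 | 0.0712 | 0.75 | 0.081 |
| First dissent | 0.2432 | 0.1311 | 0.51 | 0.201 |

*Table 1: The same annotators under three rules, with $q_h=0.1$, $k=3$, $M=5$, and $\kappa=0.3$. The first row gives the correct cutoff.*

### 4.2 The Number of Items

Call a test *$g$-reliable* on a family of populations and rules if, throughout the family, it passes with probability at most $0.05$ when $\Delta_{\rm adj}\le0$ and at least $0.8$ when $\Delta_{\rm adj}\ge g$. For nominal $\delta$, let $N^*(L,g)$ be the least $N$ at which some test is $g$-reliable for all rules and all populations with $D_{e,h}\ge1/4$.

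**Theorem 2 (Lower bound).** *Let $M>k\ge3$. There are positive constants $C_1,C_2,g_0,L_0$, depending only on $M$, such that for $L\ge L_0$ and $0<g\le g_0$,*
$$
N^*(L,g)\ge\frac{L^{M-1-C_2g}}{C_1\,g^2\log L}.
$$
*The bound holds even if it is known that $T\in\{M-1,M\}$, $P_F=P_h$, and $R_h\ge1/2$.*

**Theorem 3 (Upper bound).** *Let $M>k\ge3$ and $g,d_0\in(0,1]$. There is a constant $C_3=C_3(M,d_0)$ such that the following hold for every $\delta$, on populations with $D_{e,h}\ge d_0$.*

1. *Algorithm 1 is $g$-reliable for all rules once $N\ge C_3L^{M-1}g^{-2}\log(2/g)$.*
2. *If the rule is known to be invariant under permutations of the classes, then $C_3g^{-2}\log(2/g)$ items suffice.*
3. *If the rule is known, or the first $k$ labels are marked, then $C_3g^{-2}$ items suffice.*

**The bounds match up to logarithms for small gaps.** When $g\le1/\log L$, the factor $L^{-C_2g}$ is at least $e^{-C_2}$. For large $L$ and such $g$,
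$$
\frac{L^{M-1}}{g^2\log L}\ \lesssim\ N^*(L,g)\ \lesssim\ \frac{L^{M-1}\log(2/g)}{g^2}.
$$
The hard populations have human IAA well above the threshold of $0.2$ that Omar et al. recommend. By Theorem 3, the cost arises only when the order and the rule are both missing.

### 4.3 Item-Dependent Rules and the Default Margin

Theorem 2 concerns small gaps. The next example shows that stopping can hide the entire default margin.

**Proposition 4.** *Let $k=3$, $M=4$, $\kappa=0.3$, and let $\delta$ be nominal.*

1. *If the rule may depend on the item, there are two binary experiments with the same record law, with $\Delta=0<\Delta_{\rm adj}$ in the first and $\Delta_{\rm adj}<0$ in the second. In the second, each item's $T$ is fixed before any label is seen.*
2. *Let $L\to\infty$ through even values and $N=o(\sqrt L)$. Suppose a test has level $0.05$ under all common rules. Then its pass probability is at most $0.05+o(1)$ on some sequence of instances with common rules, $\Delta\to0$, and $\Delta_{\rm adj}$ bounded away from zero.*

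## 5 Conclusion

Unordered labels determine whether replacement is justified when one unknown rule, which sees only the labels, governs all items. Uniform resampling can reach the wrong decision. For small gaps and many nominal classes, every reliable test needs about $L^{M-1}/g^2$ items in the worst case. Marking the first $k$ labels of each item removes the problem, and we recommend releasing this information with a dataset.

Our results have limits. The lower bound uses rules that treat classes differently, and its constants give no numerical guidance for small $L$. Logarithmic factors remain between the bounds, and a further factor $L^{C_2g}$ remains when $g$ is fixed. We do not claim that any dataset used by Omar et al. was collected adaptively.

## Appendix A: Theoretical Guarantees

### A.1 Sharp Distortion

*Proof of Theorem 1.* Let $W_t=\sum_{i<j\le t}\delta(Y_i,Y_j)$ and $V_t=2W_t/(t-1)$. Then $\mathbb EV_t=tD_{o,h}$ and $\tilde D_{o,h}=\mathbb E[V_T/T]$.

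Summing $\delta(Y_i,Y_j)\le\delta(Y_i,Y_t)+\delta(Y_j,Y_t)$ over $i<j<t$ gives $W_{t-1}\le(t-2)(W_t-W_{t-1})$. This says that $V_{t-1}\le V_t$. Hence
$$
\frac{V_k}M\le\frac{V_T}T\le\frac{V_k}k+\sum_{t=k+1}^M\frac{V_t-V_{t-1}}t,
$$
and taking expectations proves both bounds.

In the binary noise model, let $\tilde q$ be the expected share of wrong labels in a record. Two or more of $Y_1,\dots,Y_M$ are wrong with probability $O(q_h^2)$. A record with exactly one wrong label has share $1/T$ and $V_T/T=2/T$. Under top-up, a lone error is collected only if its position is at most $k$, and then $T=M$. Under first dissent, a lone error at position $t$ gives $T=\max(t,k)$. In both cases,
$$
\tilde q=\rho q_h+O(q_h^2),\qquad \tilde D_{o,h}=2\rho q_h+O(q_h^2).
$$
With a fixed size, the same formulas hold with $\rho=1$.

By symmetry, all label marginals are uniform, so (1) also holds with tildes. Since $\tilde D_{FH}=\tilde q+q_f(1-2\tilde q)$, the cutoff for $q_f$ is
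$$
\frac{(1+\kappa/2)\tilde D_{o,h}-\tilde q}{1-2\tilde q}=(1+\kappa)\rho q_h+O(q_h^2).\qquad\square
$$

To reproduce Table 1, let $(T,j)$ denote a record with $j$ wrong labels. Its probability is $K\cdot0.1^j\,0.9^{T-j}$, with the following nonzero values of $K$.

- Top-up has $K=1$ at $(3,0)$ and $(3,3)$, and $K=3,9,9,3$ at $(5,1),\dots,(5,4)$.
- First dissent has $K=3$ at $(3,1)$ and $(3,2)$, and $K=1$ at $(4,1),(4,3),(5,0),(5,1),(5,4),(5,5)$.

The theorem of Omar et al. applies here, because their influence function differs between unanimous records that agree with $F$ and those that do not.

### A.2 Lower Bound

We build a small experiment whose record law is linear in a parameter $\theta$. Negative values are produced by changing the rule, which leaves agreement unchanged. Positive values are produced by changing the population, which does not. Write $\theta_+=\max(\theta,0)$ and $\theta_-=\max(-\theta,0)$.

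Put $n=M-1\ge3$ and $v=(n-1)/2$. Use the $M$ classes $1,\dots,n,\star$, and let $y=\mathbf 1_1+\dots+\mathbf 1_n$. The *rule with parameter $s$* first collects $n$ labels. It stops if one of them is $\star$. If their counts are $y$, it continues with probability $s$. In all other cases it continues. Counting sequences gives
$$
K(y)=n!\,(1-s),\qquad K(y+\mathbf 1_a)=n!\,(v+s)\ \ (a\le n),\qquad K(y+\mathbf 1_\star)=n!\,s.\tag{4}
$$
No other value of $K$ depends on $s$.

**Lemma 5 (A kink in agreement).** *There are $z>0$, $\eta_0\in(0,1]$, and laws $\nu_\theta$ of $p$ for $|\theta|\le\eta_0$, all depending only on $M$, with the following properties. Under $\nu_\theta$ and the rule with parameter $\theta_-$:*

1. *$\Pr(X=y)=z(1+\theta)$, and $\Pr(X=y+\mathbf 1_a)=z(v-\theta)/n$ for $a\le n$. No other probability of $X$ depends on $\theta$.*
2. *The law of $Y_1$ does not depend on $\theta$, and $\Pr(Y_1\ne Y_2)$ exceeds its value at $\theta=0$ by $z\theta_+/\binom n2$.*

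*Proof.* Let $\nu_0$ be uniform on the boundary of the simplex, and put $z=n!\int p^y\,d\nu_0>0$. The product $p^{y+\mathbf 1_\star}$ of all $M$ coordinates vanishes on the boundary. Since the coordinates sum to one, symmetry gives $n!\int p^{y+\mathbf 1_a}d\nu_0=z/n$ for $a\le n$. For $\theta\le0$, take $\nu_\theta=\nu_0$. Both claims then follow from (2) and (4).

For $\theta>0$, we construct a signed measure $\sigma$ with prescribed values $u(x)=n!\int p^x\,d\sigma$ for $|x|=M$. Set
$$
u(y+\mathbf 1_\star)=z(1+1/v),\qquad u(y+\mathbf 1_a)=-\frac z{nv}\quad(a\le n),
$$
and set $u(x)=0$ for every other $x$ with at most one $\star$. Each remaining $x$ equals $y'+\mathbf 1_\star$ for a unique $y'$ that contains $\star$. By induction on the number of stars, set $u(y'+\mathbf 1_\star)=-\sum_{a\le n}u(y'+\mathbf 1_a)$.

To see that $\sigma$ exists, note that a homogeneous polynomial of degree $M$ that vanishes on the boundary is divisible by all $M$ coordinates. Thus the monomials of degree $M$ other than $p^{y+\mathbf 1_\star}$ are linearly independent in $L^2(\nu_0)$. Their Gram matrix is invertible, so a signed measure $\varphi\,\nu_0$ with polynomial $\varphi$ can give them arbitrary integrals. Let $\sigma$ consist of a positive point mass at the center of the simplex, chosen to match $u(y+\mathbf 1_\star)$, plus a term $\varphi\,\nu_0$, chosen to match the other values. Then $\nu_\theta=\nu_0+\theta\sigma$ is nonnegative for $\theta\le\eta_0=1/\max(1,\|\varphi\|_\infty)$.

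For $|y'|=n$, the value $n!\int p^{y'}d\sigma$ is the sum of $u(y'+\mathbf 1_a)$ over all $M$ classes. It equals

- $z$, if $y'=y$;
- $-z/(nv)$, if $y'=y+\mathbf 1_a-\mathbf 1_b$ for distinct $a,b\le n$;
- zero otherwise, including whenever $y'$ contains $\star$.

Each vector of the second kind has $n!/2$ orderings. In the law of the counts of $Y_1,\dots,Y_n$, the vector $y$ therefore gains mass $z\theta$, and each of the $n(n-1)$ vectors of the second kind loses $z\theta/(n(n-1))$. Total mass is preserved, so $\nu_\theta$ is a probability law. Mean counts are also preserved. Each vector that loses mass has one agreeing pair, while $y$ has none. By exchangeability, this proves the second claim.

Since $s=0$, equations (2) and (4) give the two probabilities in the first claim. Any other $x$ with $K(x)>0$ either has size $n$ and contains $\star$, or has size $M$, has at most one $\star$, and differs from $y+\mathbf 1_\star$. In both cases $\int p^x\,d\sigma=0$. $\square$

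We also use Lemma 1 of Cai and Low (2011), together with Bernstein's theorem that the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $r$ has error of order $1/r$. These give an absolute constant $\zeta>0$ with the following property. For every even $r\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $r$, and
$$
\int t_+\,d\pi_1-\int t_+\,d\pi_0\ge3\zeta/r.\tag{5}
$$

*Proof of Theorem 2.*

**The instances.** Reserve the class $\star$ and two ordinary classes. From the rest, form $n$ disjoint blocks of size $\ell=\lfloor(L-3)/n\rfloor$. A *cell* $S$ consists of one class from each block. There are $J=\ell^n$ cells, and $(L/2n)^n\le J\le L^n$ for large $L$. Given $\theta\in[-\eta_0,\eta_0]^J$ and $q_f\in[0,1/2]$, draw an item as follows.

- With probability $0.95$, use the binary noise model on the ordinary classes, with $q_h=0.1$ and judge error $q_f$.
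- Otherwise, choose a uniform cell $S$ and draw $p$ from $\nu_{\theta_S}$ on $S\cup\{\star\}$. Draw $F$ independently of $S$ and $p$, from the overall law of $Y_1$ on these items. By Lemma 5, this law does not depend on $\theta$.

The rule collects $n$ labels and stops if one is $\star$. If they form a cell $S$, it continues with probability $(\theta_S)_-$. In all other cases it continues. An item from cell $S$ cannot produce any other cell, so this common rule acts on it as in Lemma 5.

By construction, $P_F=P_h$. No class has probability above $1/2$, so $D_{e,h}\ge1/2$. Also $D_{o,h}\le0.95\cdot0.18+0.05<1/4$, so $R_h\ge1/2$.

Put $\Theta=J^{-1}\sum_S(\theta_S)_+$. Neither $D_{FH}$ nor $D_{e,h}$ depends on $\theta$. By (1) and Lemma 5, $\Delta_{\rm adj}$ is therefore an affine function of $\Theta$, with slope at least
$$
\beta=\frac{z}{10M\binom n2}.
$$
For any $\theta$, the bracket in (1) is at least $0.95(0.18-0.1)-0.05>0$ at $q_f=0$. At $q_f=1/2$ it is at most $0.95(0.36-0.5)+0.1<0$. By continuity, for any $\Theta^\circ\in[0,\eta_0]$ we can choose $q_f$ so that $\Delta_{\rm adj}=0$ when $\Theta=\Theta^\circ$.

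**Two priors.** Put $g_1=\eta_0\zeta\beta$ and $g_0=g_1/2$. Let $r$ be the largest even integer at most $\min(\log J,\,g_1/g)$. For large $L$ we have $r\ge2$, and $r$ is at least half this minimum. Put $\eta=rg/(\zeta\beta)\le\eta_0$. Under prior $i\in\{0,1\}$, draw the values $\theta_S/\eta$ independently from $\pi_i$.

By (5), $\mathbb E_1\Theta-\mathbb E_0\Theta\ge3g/\beta$. Under either prior, Chebyshev's inequality shows that $\Theta$ is more than $g/\beta$ from its mean with probability at most $r^2/(\zeta^2J)$. This is at most $0.1$ for $L\ge L_0$.

Choose $q_f$ for $\Theta^\circ=\mathbb E_0\Theta+g/\beta$, which lies in $[0,\eta]$. With probability at least $0.9$, prior 0 gives $\Delta_{\rm adj}\le0$. With the same probability, prior 1 gives $\Delta_{\rm adj}\ge g$. A $g$-reliable test thus passes with probability at most $0.15$ under the first mixture and at least $0.72$ under the second. The two laws of the data must have total variation distance above $1/2$.

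**The distance between the mixtures.** Call a record *informative for $S$* if its counts are $y$ or $y+\mathbf 1_a$ with $a\le n$, written in the classes of $S$. By Lemma 5, this event has probability $0.05\,z(1+v)/J\le1/J$, whatever $\theta$ is. The law of a record depends on $\theta$ only through one coin: an informative record for $S$ has size $n$ with probability $(1+\theta_S)/(1+v)$.

Condition on which records are informative for each cell, and let $N_S$ be their number. Relative to $\theta_S=0$, each coin has likelihood ratio $1+\theta_S\xi$, where $\xi\in\{1,-1/v\}$. Under that reference law, $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/v\le1$. The two mixture densities for the coins of $S$ differ by
$$
\sum_{A\subseteq\{1,\dots,N_S\}}\big(\mathbb E_1\theta_S^{|A|}-\mathbb E_0\theta_S^{|A|}\big)\prod_{i\in A}\xi_i .
$$
The products are orthogonal. The coefficient vanishes for $|A|\le r$ and has absolute value at most $2\eta^{|A|}$ otherwise. By Cauchy–Schwarz, the total variation distance for this cell is at most $\big(\sum_{j>r}\binom{N_S}j\eta^{2j}\big)^{1/2}$.

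Under the conditioning, the cells are independent, so the total distance is at most the sum over cells. For $j>r$ we have $\mathbb E\binom{N_S}j\le(N/J)^j/j!\le(eN/(Jr))^j$. Put $\omega=eN\eta^2/(Jr)$. If $\omega\le J^{-2/r}/4$, then Jensen's inequality bounds the unconditional distance by
$$
J\Big(\sum_{j>r}\omega^j\Big)^{1/2}\le J\omega^{r/2}\le2^{-r}<\tfrac12 .
$$
A $g$-reliable test must therefore have
$$
N>\frac{rJ^{1-2/r}}{4e\eta^2}=\frac{(\zeta\beta)^2J^{1-2/r}}{4e\,r\,g^2}.
$$
Finally, $r\le n\log L$, and $1/r\le2/\log J+2g/g_1$ gives $J^{-2/r}\ge e^{-4}L^{-4ng/g_1}$. Together with $J\ge(L/2n)^n$, this proves the theorem. $\square$

### A.3 Upper Bound

Let $N_1$ be the size of each half of the sample. Let $I$ be the number of free stopping probabilities in the family of count-based rules being fitted. For all rules, $I\le ML^{M-1}$.

For a permutation-invariant rule, $K$ and $G$ are invariant, and we add these linear constraints to the fit. There is then one stopping probability for each integer partition of $k,\dots,M-1$, so $I$ is bounded in terms of $M$.

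**Lemma 6 (Fitting the rule).** *Let $0<\epsilon\le1$ and $H=\lceil M/\epsilon^2\rceil$, and suppose $N_1\ge(I\log H+160)/\epsilon^2$. With probability at least $39/40$, the record laws $P=K\mu$ and $\hat P=\hat K\mu$ satisfy $\mathrm{TV}(P,\hat P)\le3\epsilon$.*

*Proof.* Round each fitted stopping probability $h\in[(j-1)/H,\,j/H]$ to $h'=j/(H+1)$, where $1\le j\le H$. Then $h\le(1+1/H)h'$ and $1-h\le(1+1/H)(1-h')$. Each sequence involves at most $M$ decisions, so the rounded rule $K'$ satisfies $\hat K\le e^{\epsilon^2}K'$. With $P'=K'\mu$, this gives $\mathrm{TV}(\hat P,P')\le1-e^{-\epsilon^2}\le\epsilon$. Since $\hat K$ maximizes the likelihood, it also gives
$$
\prod_{i\le N_1}\frac{K'(X_i)}{K(X_i)}\ge e^{-N_1\epsilon^2}.\tag{6}
$$

Now fix any of the $H^I$ rounded rules, and suppose $t=\mathrm{TV}(P,P')>2\epsilon$. By (2),
$$
\mathbb E\sqrt{K'(X)/K(X)}=\sum_{x,f}\sqrt{P(x,f)P'(x,f)}\le\sqrt{1-t^2}\le e^{-2\epsilon^2}.
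$$
By Markov's inequality, this rule satisfies (6) with probability at most $e^{-3N_1\epsilon^2/2}$. A union bound excludes all such rules with probability at least $39/40$. The triangle inequality completes the proof. $\square$

*Proof of Theorem 3.* Take $\epsilon=d_0^2g/800$ and $N_1$ as in Lemma 6. Condition on a first half for which the conclusion of the lemma holds.

Suppose a record were drawn from $\hat P$. All sequences with the same counts share the factor $\mu(x,f)$. By (3), Step 3 would then remove labels according to the exact conditional law of their order, last label first. Its output, together with $F$, would be distributed as the unordered panel $Y_1,\dots,Y_k$ together with $F$. Applying the same randomized map cannot increase total variation. Under the true law $P$, the output is therefore within $3\epsilon$ of this ideal law.

Each of $D_{o,h},D_{o,m}$ is the mean of a $[0,1]$-valued function of one ideal output. Each of $D_{e,h},D_{e,m}$ is the mean of such a function of two independent outputs. The four estimates thus have bias at most $6\epsilon$. As sample means or second-order U-statistics, they have variance at most $1/N_1$. By Chebyshev's inequality, all four are within $7\epsilon$ of their targets, except with probability $4/(N_1\epsilon^2)\le1/40$.

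We have $D_{e,m}\ge(1-1/k)^2D_{e,h}\ge4d_0/9$, so both estimated denominators are at least $2d_0/9$. Each ratio in
$$
\Delta_{\rm adj}=\Big(1+\frac\kappa k\Big)\frac{D_{o,h}}{D_{e,h}}-\frac{D_{o,m}}{D_{e,m}}
$$
is then estimated to within $142\epsilon/d_0^2$. Since $\kappa/k\le2/3$, the total error is below $400\epsilon/d_0^2=g/2$. Both error probabilities of the test are at most $0.05$, and the bounds on $I$ give the first two parts.

If the rule is known, use it in place of the fitted rule. If the first $k$ labels are marked, use them as the panel. In both cases the estimates are unbiased and $N_1\ge160/\epsilon^2$ suffices. $\square$

### A.4 The Example at the Default Margin

*Proof of Proposition 4.* For the first part, let $F$ be uniform on two classes. Let $q$, drawn independently of $F$, be the probability that a human label differs from $F$. Then $P_F=P_h$.

We work with unnormalized masses. A type $(o,w)$ has odds $q/(1-q)=o$ and mass $w/(q(1-q)^3)$. It gives mass $wo^{j-1}$ to each pattern of four labels in which $j$ specified labels differ from $F$. Put $b=1/20$.

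- Experiment I has the types $(b/2,\,7/6)$ and $(5b/2,\,1/6)$, collected by top-up. The sums $\sum wo^{j-1}$ for $j=1,2,3$ are $4/3,\ b,\ 4b^2/3$. The numbers of patterns that reach four labels are $3,6,3$.
- Experiment II has the type $(b,1)$, always collected with $T=4$. The sums are $1,\ b,\ b^2$, and the numbers of patterns are $4,6,4$.

In both experiments, the records of size four with $j=1,2,3$ have masses $4,\ 6b,\ 4b^2$. All other records are unanimous. Those unanimous against $F$ have mass $4b^2/3+11b^3/4$ in I and $b^3$ in II. These two masses sum to less than $Z=4/3+b$.

Now add items with $q\in\{0,1\}$ and a preassigned $T\in\{3,4\}$ to both experiments. Choose their masses so that each kind of unanimous record has the same mass in I and II, and those against $F$ have total mass $Z$. The record laws are then equal. Up to their common normalization,
$$
\begin{aligned}
\text{I:}\quad&D_{o,h}=\tfrac23(4+6b+4b^2),&&D_{FH}=Z+\tfrac43+3b+\tfrac83b^2=D_{o,h},\\
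\text{II:}\quad&D_{o,h}=2(1+b)^2=2.205,&&D_{FH}=Z+1+3b+3b^2>2.54>1.15\,D_{o,h}.
\end{aligned}
$$
Thus $\Delta=0$ in I, and (1) gives the stated signs of $\Delta_{\rm adj}$.

For the second part, divide the classes into $L/2$ pairs. Independently assign to each pair a value of $q$, a judge label, and a rule, drawn from Experiment I for all pairs or from Experiment II for all pairs. Each item chooses a uniform pair. Its first label identifies that pair, so the assigned rules together form one common rule.

With probability at least $1-N^2/L$, no two items choose the same pair. Conditional on this event, the data have the same law under the two random constructions. As $L\to\infty$, both chance disagreements tend to one. By the law of large numbers, $D_{o,h}$ and $D_{FH}$ converge in probability to their normalized values above.

Under II, $\Delta_{\rm adj}$ therefore has a negative limit, so the average pass probability is at most $0.05+o(1)$. The same bound then holds under I, where $\Delta\to0$ and $\Delta_{\rm adj}$ has a positive limit, both in probability. Some sequence of instances from I has all three properties. $\square$
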